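# A Short Proof of Convergence to Nash Policies for Bayesian Network Policy Gradient in Cooperative Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian network joint policy lets each agent in a team react to the actions of some of its teammates. Chen and Zhang (2023) proved that when tabular softmax policy gradient converges for such a policy, its limit is a Nash policy. Their proof has sixteen lemmas. We give a self-contained proof with two short ones: an identity for unilateral deviations, and a fact about a single softmax, proved by following the exponentials of the negated logits. The proof needs no smoothness estimate, no monotonicity of values and no classification of actions, and it holds for every stepsize. With a little more work, the state coverage assumption can be dropped, and fully-correlated policies reach the optimal value under none of the original assumptions.

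## 1. Introduction

In cooperative multi-agent reinforcement learning, a team of agents learns to maximize a shared return. Since the joint action space is large, the joint policy is usually factored into local policies. Chen and Zhang (2023) proposed factoring it along a Bayesian network (BN), so that each agent sees the actions of its parents in a directed acyclic graph (DAG). Their main theorem (their Theorem 5.5) states that the limit of tabular softmax policy gradient over BN policies is a Nash policy.

This does not follow from stationarity, because the softmax gradient tends to zero near every deterministic policy, good or bad. One must show that no action keeps a positive advantage while its probability disappears. The existing proof bounds the smoothness of the value, sorts the actions by the sign of their limiting advantage, subdivides one of these classes, and determines which logits diverge. How much of this analysis is necessary?

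Our first contribution is a proof that uses none of it. For a logit $x$, the increment of $e^{-x}$ does not contain the probability of the corresponding action, so a vanishing probability is no obstacle. This gives the theorem for every stepsize (Theorem 5.4). The whole argument is Equation (2) together with Appendix A.

Our second contribution is to remove hypotheses with the same tool. The Nash property holds without state coverage (Theorem 5.5). For fully-correlated policies, the value tends to the optimum without assuming coverage or convergence of the policy (Corollary 5.7). The short proof does not depend on these extensions.

Section 2 discusses earlier work, and Sections 3 and 4 define the game and the policies. Section 5 states the results, Section 6 concludes, and the appendices contain the proofs.

## 2. Related Work

**Convergence of softmax policy gradient.** Agarwal et al. (2021, Theorem 5.1) proved asymptotic optimality for one agent. Their argument introduced the classification of actions described above, and it uses the conservation of the sum of the logits, which we also use. It was adapted to product policies by Zhang et al. (2022) and Chen et al. (2022), to BN policies by Chen and Zhang (2023), and to large stepsizes by Liu et al. (2024). Laroche and Tachet des Combes (2021) proved single-agent monotonicity for all stepsizes, and optimality whenever the update weights at each state have infinite sum. Lemma A.1 uses their condition on the weights, and the monotonicity step in Corollary 5.7 adapts their result. Treating parent actions as part of the state is the idea of Chen and Zhang (2023).

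**Exponentials of negated logits.** This substitution has appeared in single-state problems. The closest argument we know is in Bengio et al. (2026, Appendix A). They use the partition function and the positivity of $e^{-x}$ to prove convergence of the continuous-time gradient flow for one softmax with fixed costs. Lattimore (2026) uses $e^{-x}$ to bound logits from below in stochastic bandits, alongside the conservation law. Lemma A.1 applies this mechanism in discrete time, with weights and advantages that vary arbitrarily within bounds. That generality allows the state distribution and all other agents to be absorbed into a single softmax.

**Exploration by softmax policies.** Mei et al. (2023) and Robertson et al. (2025) showed that stochastic softmax policy gradient samples every action infinitely often. The latter deduce optimality in finite-horizon problems for any constant stepsize. Lemma B.1 is a deterministic counterpart of this exploration property.

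## 3. Preliminaries

**Cooperative Markov game.** The game has agents $i\in\{1,\dots,N\}$, a finite state space $\mathcal S$, and a finite joint action space $\mathcal A=\mathcal A^1\times\cdots\times\mathcal A^N$. It has transition probabilities $P(s'|s,a)$, a team reward $r(s,a)$, a discount factor $\gamma\in[0,1)$ and an initial distribution $\mu$.

A joint policy $\pi:\mathcal S\to\Delta(\mathcal A)$ induces a state transition matrix $P_\pi$ and an expected reward vector $r_\pi$. Its value, action value and unnormalized visitation measure are

$$
\begin{aligned}
V_\pi&=(I-\gamma P_\pi)^{-1}r_\pi,\\
Q_\pi(s,a)&=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V_\pi(s'),\\
d^\pi_\mu&=\mu^\top(I-\gamma P_\pi)^{-1}.
\end{aligned}\tag{1}
$$

These are smooth, hence bounded, functions on the compact set of joint policies. We write $V_\pi(\mu)=\mu^\top V_\pi$.

**Performance difference.** For any joint policies $\pi,\bar\pi$ and any $\mu$ (Kakade and Langford, 2002),

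$$
V_{\bar\pi}(\mu)-V_\pi(\mu)=\sum_s d^{\bar\pi}_\mu(s)\sum_a\big(\bar\pi(a|s)-\pi(a|s)\big)Q_\pi(s,a).\tag{2}
$$

Indeed, the inner sum is entry $s$ of $r_{\bar\pi}+\gamma P_{\bar\pi}V_\pi-V_\pi=(I-\gamma P_{\bar\pi})(V_{\bar\pi}-V_\pi)$. Multiplying this vector on the left by $d^{\bar\pi}_\mu$ gives (2).

## 4. Bayesian Network Joint Policy

Fix a DAG on the agents, and let $\mathcal P^i$ be the set of parents of agent $i$. A *local policy* $\pi^i$ assigns a distribution $\pi^i(\cdot|s,u)$ on $\mathcal A^i$ to each state $s$ and each tuple $u$ of parent actions. The local policies define the *BN policy*

$$
\pi(a|s)=\prod_{i=1}^N\pi^i(a^i|s,a^{\mathcal P^i}),
$$

which is a probability distribution because the graph is acyclic. The empty graph gives product policies.

**Definition 4.1** (Nash policy). A BN policy $\pi$ is a Nash policy if $V_{\bar\pi^i,\pi^{-i}}(\mu)\le V_\pi(\mu)$ for every agent $i$ and every local policy $\bar\pi^i$.

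## 5. Convergence of the Tabular Softmax BN Policy Gradient

Each agent has one real logit $\theta^i_{s,u,b}$ for every state $s$, parent tuple $u$ and local action $b\in\mathcal A^i$, and plays

$$
\pi^i_{\theta^i}(b|s,u)\propto\exp(\theta^i_{s,u,b}).
$$

For an arbitrary BN policy $\pi$, define

$$
\begin{aligned}
q^i_\pi(s,u,b)&:=\sum_{a:\ a^{\mathcal P^i}=u,\ a^i=b}Q_\pi(s,a)\prod_{j\ne i}\pi^j(a^j|s,a^{\mathcal P^j}),\\
g^i_\pi(s,u,b)&:=q^i_\pi(s,u,b)-\sum_{b'}\pi^i(b'|s,u)\,q^i_\pi(s,u,b').
\end{aligned}\tag{3}
$$

By construction, $g^i_\pi$ is continuous in the local policies, and $g^i_\pi(s,u,\cdot)$ has mean zero under $\pi^i(\cdot|s,u)$. It can be read as the local advantage multiplied by the probability that the parents play $u$. Keeping that probability inside $g^i_\pi$ means that parent actions of vanishing probability need no separate treatment.

**Lemma 5.1** (Deviation and gradient form, proof in Appendix A). *For BN policies $\pi$ and $\bar\pi=(\bar\pi^i,\pi^{-i})$,*

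$$
V_{\bar\pi}(\mu)-V_\pi(\mu)=\sum_{s,u,b}d^{\bar\pi}_\mu(s)\,\bar\pi^i(b|s,u)\,g^i_\pi(s,u,b).\tag{4}
$$

*Under the softmax parameterization,*

$$
\frac{\partial V_{\pi_\theta}(\mu)}{\partial\theta^i_{s,u,b}}=d^{\pi_\theta}_\mu(s)\,\pi^i_{\theta^i}(b|s,u)\,g^i_{\pi_\theta}(s,u,b).\tag{5}
$$

Chen and Zhang write the gradient with an additional factor $1/(1-\gamma)$, which corresponds to normalizing $d^\pi_\mu$. A constant factor only rescales the stepsize, so it does not affect our results.

All agents follow the policy gradient dynamics

$$
\theta^i_{t+1}=\theta^i_t+\eta\,\nabla_{\theta^i}V_{\pi_{\theta_t}}(\mu)\tag{6}
$$

from an arbitrary $\theta_0$. We abbreviate $\pi_t=\pi_{\theta_t}$ and $d_t=d^{\pi_t}_\mu$. The next two assumptions are those of Chen and Zhang. Their remaining assumption, that rewards are bounded, is automatic in a finite game.

**Assumption 5.2** (State coverage). We have $d^\pi_\mu(s)>0$ for all policies $\pi$ and states $s$.

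**Assumption 5.3** (Policy convergence). Each local policy $\pi^i_t$ tends to a limit $\pi^i_*$, which may give probability zero to some actions.

### 5.1. Asymptotic Convergence to a Nash Policy

**Theorem 5.4** (Convergence to a Nash policy, proof in Appendix A). *Under Assumptions 5.2 and 5.3, for every DAG and every stepsize $\eta>0$, the limit $\pi_*$ of the dynamics (6) is a Nash policy.*

This contains Theorem 5.5 of Chen and Zhang (2023), which also requires $\eta\le(1-\gamma)^3/\big(8N(r_{\max}-r_{\min})\big)$.

The idea is easiest to see in continuous time. A logit with advantage $y$ moves by $\dot x=e^xy/Z$, where $Z$ is the partition function, and so

$$
\tfrac{d}{dt}e^{-x}=-y/Z.
$$

If one action's advantage stays above a positive constant, then positivity of its $e^{-x}$ forces $\int dt/Z<\infty$. The same equation then bounds every logit from below. The logits have a constant sum, so they are also bounded from above. Hence $Z$ is bounded and $\int dt/Z=\infty$, a contradiction. Lemma A.1 is the discrete version of this argument.

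### 5.2. Convergence under Fewer Assumptions

**Theorem 5.5** (Nash policy without coverage, proof in Appendix B). *Theorem 5.4 holds without Assumption 5.2.*

**Definition 5.6** (Fully-correlated BN policy). A BN policy is fully-correlated if its DAG has $N(N-1)/2$ edges.

**Corollary 5.7** (Optimality of fully-correlated policies, proof in Appendix B). *For fully-correlated BN policies and every $\eta>0$, the dynamics (6) satisfy*

$$
V_{\pi_t}(\mu)\to\max_\pi V_\pi(\mu),
$$

*where the maximum is over all joint policies. Neither Assumption 5.2 nor Assumption 5.3 is needed. Under Assumption 5.2, also $V_{\pi_t}(s)\to\max_\pi V_\pi(s)$ for every state $s$.*

In particular, the limit policy is optimal whenever it exists. This contains Corollary 5.8 of Chen and Zhang (2023), which assumes in addition that every pair $(s,u)$ keeps positive visitation.

For $N=1$, the corollary gives convergence of the value at $\mu$ without full support of $\mu$, a case raised by Agarwal et al. (2021, Remark 5.1). This is consistent with the necessity result of Laroche and Tachet des Combes (2021), which concerns update weights with a finite sum. Our proof shows that the on-policy softmax weights have infinite sum at every reachable state.

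## 6. Conclusion

The Nash property of BN policy gradient limits follows from the performance difference identity and one elementary fact about a single softmax. The same fact removes the stepsize and coverage conditions. For general DAGs we keep the hypothesis that the policy converges, as the original theorem does. All our results are asymptotic, and softmax policy gradient can take exponential time even with one agent (Li et al., 2023).

## Appendix A. Proof of Lemma 5.1 and Theorem 5.4

**Proof of Lemma 5.1.** The products defining $\bar\pi(a|s)$ and $\pi(a|s)$ differ only in factor $i$. Grouping the joint actions in (2) by $(a^{\mathcal P^i},a^i)=(u,b)$ therefore gives

$$
V_{\bar\pi}(\mu)-V_\pi(\mu)=\sum_{s,u,b}d^{\bar\pi}_\mu(s)\,(\bar\pi^i-\pi^i)(b|s,u)\,q^i_\pi(s,u,b).
$$

By the definition of $g^i_\pi$, this is (4).

Now differentiate the display with respect to the logits of $\bar\pi^i$, at $\bar\pi^i=\pi^i$. The derivative of $d^{\bar\pi}_\mu$ is multiplied by $\bar\pi^i-\pi^i=0$. A softmax $p$ with logits $x$ satisfies $\partial p(b')/\partial x(b)=p(b)\big(\mathbf 1[b'=b]-p(b')\big)$, so the remaining term is (5). ∎

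**Lemma A.1** (A single softmax). *Let $x_t,y_t$ be real vectors indexed by a finite set, and put $Z_t=\sum_be^{x_t(b)}$ and $p_t(b)=e^{x_t(b)}/Z_t$. Suppose that*

$$
x_{t+1}(b)=x_t(b)+w_t\,p_t(b)\,y_t(b),\qquad\sum_bp_t(b)\,y_t(b)=0,\tag{7}
$$

*where the sequences $y_t$ and $w_t\ge0$ are bounded and $\sum_tw_t=\infty$. Then $\sum_tw_t/Z_t=\infty$, and $\liminf_ty_t(b)\le0$ for every $b$.*

**Proof.** The increments of $x_t(b)$ are bounded in absolute value by a constant $C$. By the mean value theorem,

$$
e^{-x_{t+1}(b)}-e^{-x_t(b)}=-\kappa_t(b)\,\frac{w_t}{Z_t}\,y_t(b)\quad\text{for some }\kappa_t(b)\in[e^{-C},e^{C}].\tag{8}
$$

Suppose that $\sum_tw_t/Z_t<\infty$. By (8), every $e^{-x_t(b)}$ is bounded, so every $x_t(b)$ is bounded below. By (7), $\sum_bx_t(b)$ is constant, so every $x_t(b)$ is also bounded above. Then $Z_t$ is bounded and $\sum_tw_t<\infty$, a contradiction. Hence $\sum_tw_t/Z_t=\infty$.

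If $y_t(b)\ge\delta>0$ for all large $t$, summing (8) would now give $e^{-x_t(b)}\to-\infty$, which is impossible. ∎

**Proof of Theorem 5.4.** Fix $i$, $s$ and $u$. By (5), the logits $\theta^i_{s,u,\cdot}$ follow (7) with

$$
w_t=\eta\,d_t(s),\qquad y_t=g^i_{\pi_t}(s,u,\cdot).
$$

By continuity and the two assumptions, $w_t\to\eta\,d^{\pi_*}_\mu(s)>0$ and $y_t\to g^i_{\pi_*}(s,u,\cdot)$. Lemma A.1 gives $g^i_{\pi_*}(s,u,b)\le0$ for every $b$. Thus, for $\pi=\pi_*$ and any unilateral deviation, every term on the right of (4) is nonpositive. ∎

## Appendix B. Proof of Theorem 5.5 and Corollary 5.7

**Lemma B.1.** *Under the hypotheses of Lemma A.1, $\sum_tw_tp_t(b)=\infty$ for every $b$.*

**Proof.** Otherwise the increments of $x_t(b)$ are absolutely summable, so $x_t(b)\ge m$ for some constant $m$. Then $w_tp_t(b)\ge e^mw_t/Z_t$, and the right side has infinite sum by Lemma A.1. This is a contradiction. ∎

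Call a state $s$ *persistent* if $\sum_td_t(s)=\infty$.

**Lemma B.2.** *Let $\bar\pi$ be a joint policy such that $\sum_td_t(s)\pi_t(a|s)=\infty$ whenever $s$ is persistent and $\bar\pi(a|s)>0$. Then every state $s$ with $d^{\bar\pi}_\mu(s)>0$ is persistent.*

**Proof.** By (1),

$$
d_t(s')=\mu(s')+\gamma\sum_{s,a}d_t(s)\,\pi_t(a|s)\,P(s'|s,a).
$$

So the states in the support of $\mu$ are persistent, and persistence passes from $s$ to $s'$ whenever $\gamma P_{\bar\pi}(s,s')>0$. The claim follows from $d^{\bar\pi}_\mu=\sum_{k\ge0}\mu^\top(\gamma P_{\bar\pi})^k$. ∎

**Proof of Theorem 5.5.** Fix a deviation $\bar\pi=(\bar\pi^i,\pi_*^{-i})$ and a persistent state $s$. The weights $w_t=\eta\,d_t(s)$ have infinite sum, so Lemma A.1 gives $g^i_{\pi_*}(s,u,b)\le0$ for all $u,b$, as before.

If $\bar\pi(a|s)>0$, then $\pi^j_*(a^j|s,a^{\mathcal P^j})>0$ for all $j\ne i$. Hence $\pi_t(a|s)\ge c\,\pi^i_t(a^i|s,a^{\mathcal P^i})$ for some $c>0$ and all large $t$. Lemma B.1 then gives $\sum_td_t(s)\pi_t(a|s)=\infty$.

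By Lemma B.2, only persistent states contribute to (4). Therefore $V_{\bar\pi}(\mu)\le V_{\pi_*}(\mu)$. ∎

**Proof of Corollary 5.7.** Number the agents in topological order, so that $\mathcal P^i=\{1,\dots,i-1\}$. A *prefix* is a tuple $h=(s,a^1,\dots,a^k)$ with $0\le k\le N$. For $k<N$, write $hb$ for its extension by $b\in\mathcal A^{k+1}$, and put $p_t(b|h)=\pi_t^{k+1}(b|h)$.

Starting from $Q_t(s,a)=Q_{\pi_t}(s,a)$ for $k=N$ and $w_t(s)=\eta\,d_t(s)$ for $k=0$, define

$$
Q_t(h)=\sum_bp_t(b|h)\,Q_t(hb),\qquad w_t(hb)=w_t(h)\,p_t(b|h).
$$

In particular, $Q_t(s)=V_{\pi_t}(s)$. In (3) with $i=k+1$, the factors with $j\le k$ come out of the sum. So by (5), the logits at $h$ follow (7) with weights $w_t(h)$ and

$$
y_t(b)=Q_t(hb)-Q_t(h).
$$

*Each $Q_t(h)$ converges.* We have $p_{t+1}(b|h)\propto p_t(b|h)\,e^{c_by_t(b)}$ with $c_b=w_t(h)p_t(b|h)\ge0$. Since $ye^{cy}\ge y$ for all real $y$ and all $c\ge0$, it follows that $\sum_bp_{t+1}(b|h)\,y_t(b)\ge0$. That is,

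$$
\sum_bp_{t+1}(b|h)\,Q_t(hb)\ge Q_t(h).\tag{9}
$$

Applying (9) for $k=0,\dots,N-1$ gives $\sum_a\pi_{t+1}(a|s)\,Q_t(s,a)\ge V_{\pi_t}(s)$ for every $s$. By (2), applied from each initial state, $V_{\pi_{t+1}}\ge V_{\pi_t}$. Hence $Q_{t+1}(s,a)\ge Q_t(s,a)$ by (1). Downward induction on $k$, using (9), gives $Q_{t+1}(h)\ge Q_t(h)$ for every prefix. These sequences are bounded, so they have limits $Q_\infty(h)$.

*The limiting value is optimal.* Let $s$ be persistent. By Lemma B.1 and induction on $k$, we have $\sum_tw_t(h)=\infty$ for every prefix $h$ beginning with $s$. This has two consequences.

First, Lemma A.1 gives $Q_\infty(hb)\le Q_\infty(h)$ for all such $h$ with $k<N$. Chaining these inequalities, as Chen and Zhang do in their corollary, gives $Q_\infty(s,a)\le Q_\infty(s)$ for every joint action $a$.

Second, the case $k=N$ says that $\sum_td_t(s)\pi_t(a|s)=\infty$ for every $a$. So Lemma B.2 applies to every joint policy $\bar\pi$, and only persistent states contribute to (2). Therefore

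$$
V_{\bar\pi}(\mu)-\lim_tV_{\pi_t}(\mu)=\sum_sd^{\bar\pi}_\mu(s)\sum_a\bar\pi(a|s)\big(Q_\infty(s,a)-Q_\infty(s)\big)\le0.
$$

Under Assumption 5.2, Lemma B.2 shows that every state is persistent. The last display then holds with any initial distribution in place of $\mu$, which gives optimality from every state. ∎
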